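# A Superpolynomial Lower Bound for Flow Branching in Nonlinear Network Flow Interdiction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact method of Schmidt and Thürauf for interdicting potential-based flows obtains its upper bounds from a mixed-integer nonlinear problem. They reduce this problem to two models in which the potentials occur only linearly. We show that the reduction can make the smallest spatial branch-and-bound tree superpolynomially larger. Our trees relax each nonlinear equation by its convex hull, tighten bounds arbitrarily often, and branch on the load shed, on binary variables, and on variables of nonlinear terms. Let the potential function be a power law of order $r\neq1$ and let $\gamma<r/(2r+2)$, which means $\gamma<1/3$ for gas. We construct networks of unbounded degree with $m$ identical pipes, one entry, and one exit in which no connectivity-preserving attack of a fixed budget sheds any load. Nevertheless, the reduced models need $2^{m^\gamma}$ leaves to exclude a load shed of 99 %. The unreduced model has trees of polynomial size on the same networks. More generally, branching on potentials solves all three models to accuracy $\varepsilon$ with a number of nodes per admissible attack that is polynomial in $m$, $1/\varepsilon$, and the magnitude of the data.

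## 1. Introduction

Bilevel problems are often solved by deriving a single-level model and passing it to a global solver. Among equivalent models, one usually prefers the one with the fewest nonlinear terms. However, these terms also determine the continuous variables on which the solver branches [2]. Removing a nonlinearity may therefore remove a useful disjunction.

We study this effect for the interdiction of potential-based flows, which model gas and water networks [10]. Schmidt and Thürauf [16] bound the worst-case load shed by letting the follower scale all loads by one factor. They express this bound as a single-level problem, which we call (R0). They then derive two reduced models, (R1) and (R2), by eliminating the products of the scaling factor with flows and potentials. Their algorithm needs few iterations, but they report that solvers have difficulty proving optimality for the reduced models. We ask whether better branching rules, tighter envelopes, or more bound tightening can remove this bottleneck.

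Lower bounds for branch-and-bound are well developed for integer variables. They go back to Jeroslow [12], extend to general disjunctions [4, 9], and include polynomially solvable problems [6]. Branching on variables that standard rules ignore is also known to give exponential savings for some integer problems [5]. These results do not answer our question. For a fixed budget, only polynomially many binary assignments are admissible, and for each attack the flow is the unique solution of a convex problem. For flow equations, weak relaxations have been addressed by acyclicity constraints [11] and by a strong-duality inequality [17]. Ramgraber and Bestuzheva [14] observe that unphysical circulations stall bound tightening in groundwater models. We are not aware of an earlier superpolynomial lower bound for spatial branching on the equations of a passive network.

We prove two results.

1. For every order $r\ne1$ and every $\gamma<r/(2r+2)$, there are networks with $m$ arcs on which (R1) and (R2) need $2^{m^\gamma}$ leaves (Theorem 6). The bound holds for exact convex hulls of the individual nonlinear equations, arbitrary branching points, and unlimited bound tightening, provided that the tree only uses the usual branching variables. It holds even though the true load shed is zero and the tree only has to exclude the loss of almost all load.
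2. If the tree may branch on potentials, an explicit rule needs polynomially many nodes per attack on every instance with polynomially bounded data and accuracy (Theorem 8). In (R0), the potentials are among the usual branching variables.

The lower bound uses an adversary in the spirit of the Prover–Delayer game [13] and a closure argument on expanders as in [1]. The main work is to build a network in which a relaxed flow survives both branching and bound tightening although the exact flow is unique. The upper bound turns the classic monotone iteration for network equations [15] into a branching rule.

Section 2 states the models and defines the trees. Section 3 describes the weakness of the relaxation that we exploit. We prove the lower bound in Section 4 and the upper bound in Section 5, and we close with open questions in Section 6.

## 2. Problem Statement and Preliminary Results

Let $G=(V,A)$ be a directed graph with $m$ arcs and incidence matrix $N$. The balanced load vector $b\in\mathbb R^V$ is positive at entries and negative at exits, and $Q>0$ is the total withdrawal. Flows $q$ and potentials $\pi$ satisfy $Nq=b$ and
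$$\pi_u-\pi_v=\Lambda_a\varphi(q_a),\quad a=(u,v)\in A,\qquad \varphi(z)=\operatorname{sgn}(z)|z|^r,$$
where $\Lambda_a>0$ and $r>0$ is fixed. Gas networks have $r=2$. We call $\pi_u-\pi_v$ the *drop* on $a$ and $\varphi^{-1}((\pi_u-\pi_v)/\Lambda_a)$ the *induced flow*.

We are given potential bounds $0<\pi_u^-\le\pi_u^+$, flow bounds $q_a^\pm$, and a nonempty set of attacks $X\subseteq\{0,1\}^A$. The graph $G(x)$ arises by deleting all arcs with $x_a=1$. We work under the assumptions of [16].

**Assumption 1.** *The interval $\bigcap_u[\pi_u^-,\pi_u^+]$ has length $\Pi>0$, every arc satisfies $q_a^-<0<q_a^+$, and $G(x)$ is weakly connected for all $x\in X$.*

If the bounds are ignored, $G(x)$ has a unique flow $q(x)$, and its potentials $\pi(x)$ are unique up to a shift. This flow minimizes $\sum_a\Lambda_a|q_a|^{r+1}$ subject to flow conservation [3, 10]. Scaling the load by $\theta\geq 0$ scales flows by $\theta$ and drops by $\theta^r$. Hence, the fraction of load that must be shed uniformly is the least $\lambda\in[0,1]$ with
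$$(1-\lambda)^r(\pi_u(x)-\pi_v(x))\le\pi_u^+-\pi_v^-\quad(u,v\in V),\qquad q^-\le(1-\lambda)q(x)\le q^+. \tag{1}$$
We denote it by $\lambda(x)$ and set $\lambda^{\mathrm{opt}}=\max_{x\in X}\lambda(x)$. The upper bound of [16] is $Q\lambda^{\mathrm{opt}}$. By [16, Lemma 13], we have $\lambda^{\mathrm{opt}}\le\lambda^+$, where
$$1-\lambda^+=\min\Big\{1,\ \frac{\min_a\min\{-q_a^-,q_a^+\}}{Q},\ \frac1Q\Big(\frac{\Pi}{\sum_a\Lambda_a}\Big)^{1/r}\Big\}. \tag{2}$$

We write the three models with one auxiliary variable per nonlinear term. All of them maximize $\lambda\in[0,\lambda^+]$ subject to $x\in X$ and
$$p_a=\varphi(q_a),\qquad x_aM_a^-\le\pi_u-\pi_v-\Lambda_ap_a\le x_aM_a^+,\qquad |q_a|\le(1-x_a)Q$$
for all $a=(u,v)$, with valid big-$M$ values $M_a^\pm$. The unreduced model, Problem (19) in [16], adds
$$\begin{gathered}Nq=b,\qquad \pi^-\le\hat\pi\le\pi^+,\qquad q^-\le\hat q\le q^+,\\ \nu=(1-\lambda)^r,\qquad \hat\pi_u=\nu\pi_u\ \ (u\in V),\qquad \hat q_a=(1-\lambda)q_a\ \ (a\in A).\end{gathered}\tag{R0}$$
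The reduced models instead add
$$Nq=(1-\lambda)b,\qquad \pi^-\le\pi\le\pi^+,\qquad q^-\le q\le q^+, \tag{R1}$$
and
$$Nq=b,\qquad \nu\pi^-\le\pi\le\nu\pi^+,\qquad \lambda^*q^-\le q\le\lambda^*q^+,\qquad \nu=(\lambda^*)^r, \tag{R2}$$
respectively. In (R2), the variable is $\lambda^*=1/(1-\lambda)$, and we read bounds on $\lambda$ as bounds on $\lambda^*$.

Finally, each model requires one of the follower's optimality conditions:

- (i) an upper and a lower potential bound are tight;
- (ii) a flow bound is tight;
- (iii) $\lambda=0$.

As in [16, Remark 11], this disjunction is encoded by linear constraints and $O(m)$ binary variables $y$. These select a condition and, in each of the four families of bounds, a bound of minimum slack. Thus, the set $Y$ of admissible binary vectors $(x,y)$ has $O(m^4|X|)$ elements.

For a box $B$ in the space of all variables, the *relaxation* $\mathcal R(B)$ consists of the points of $B$ such that

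- all linear constraints hold,
- $(x,y)$ lies in the convex hull of the elements of $Y$ allowed by $B$, and
- for each nonlinear equation, its variables lie in the convex hull of its solutions within the bounds of $B$.

**Definition.** A *tree certifying $\lambda<\bar\lambda$* is a finite rooted tree of boxes. The root only imposes $\bar\lambda\le\lambda\le\lambda^+$, and every leaf $B$ has $\mathcal R(B)=\emptyset$. Every other box $B$ is processed in one of two ways.

- *Tightening:* $B$ has one child $B'$ with $\mathcal R(B)\subseteq B'\subseteq B$.
- *Branching:* $B$ has the children $B\cap\{z\le\alpha\}$ and $B\cap\{z\ge\alpha\}$ for a variable $z$ and some $\alpha\in\mathbb R$.

The tree is *standard* if every branching variable is binary, is $\lambda$, or occurs in a nonlinear equation.

Tightening includes interval propagation and optimization-based bound tightening for all variables, in particular for the potentials. A standard tree may branch on potentials in (R0), but not in (R1) or (R2). Cutting planes derived from several nonlinear equations at once are not part of the definition.

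## 3. Why Branching on Flows is Difficult

In this section and the next, let $r\ne1$. For an interval $D$ of drops, set
$$\Phi_a(D)=\{(z,\varphi(z)):\Lambda_a\varphi(z)\in D\}.$$
Our first observation is that a relaxed pipe can carry a small flow against the drop.

**Lemma 1.** *There is a constant $c=c(r)\in(0,1]$ such that $[-d,d]\subseteq D$ implies*
$$\{(q_a,p_a): |q_a|\le c\,(d/\Lambda_a)^{1/r},\ |\Lambda_ap_a|\le cd\}\subseteq\operatorname{conv}\Phi_a(D).$$

*Proof.* The vectors $(1,1)$ and $(1/2,2^{-r})$ are linearly independent. Hence, the convex hull of these vectors and their negatives contains a square $[-c,c]^2$. This proves the claim for $d=\Lambda_a=1$. The general case follows by homogeneity. □

A gap at the root is not enough for our purpose. We need to attain both ends of each flow interval, since otherwise tightening shrinks it. In a cubic graph of large girth, a unit flow on any edge can be produced by very small injections.

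**Lemma 2.** *Let $g_0=1/(1-2^{-r})$ and $\mu>0$. Let $\Gamma$ be a cubic graph of sufficiently large girth, depending on $r$ and $\mu$, with unit resistances. For every edge $uv$ and every $\sigma\in[-1,1]$, there are potentials $g$ with $g(u)-g(v)=\sigma$ and $|g|\le g_0$ such that all drops lie in $[-1,1]$ and the induced net outflow of every node lies in $[-\mu,\mu]$.*

*Proof.* By scaling, we may assume $\sigma=1$. Choose an integer $\rho\ge g_0$ with $\max\{2^{-\rho},(g_0/\rho)^{1/r}\}\le\mu/3$, and let the girth exceed $4\rho+2$. The nodes within distance $2\rho$ of $\{u,v\}$ then induce two binary trees joined by $uv$. Define
$$\alpha_i=\tfrac12+\sum_{l=1}^i2^{-lr}\quad(0\le i\le\rho),\qquad \alpha_i=(2-i/\rho)\,\alpha_\rho\quad(\rho\le i\le2\rho).$$
Set $g=\alpha_i$ at depth $i$ below $u$, set $g=-\alpha_i$ at depth $i$ below $v$, and set $g=0$ elsewhere. Then $|g|\le g_0$, and all drops lie in $[-1,1]$.

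For $1\le i\le\rho$, an edge between depths $i-1$ and $i$ carries the flow $2^{-i}$, directed toward $u$ in the first tree and away from $v$ in the second. Thus, all nodes of depth less than $\rho$ are balanced. At every other node, each of the three edges carries at most $\mu/3$. □

The second obstacle is the maximum principle. In an exact solution, a node without load that has an outflow also has a neighbor of higher potential. A tree can follow such neighbors until a potential bound is violated. We counter this with nodes of large degree. They collect their inflow over many arcs, so that each step raises the largest potential only slightly.

## 4. A Lower Bound for the Reduced Single-Level Reformulations

### 4.1. The Networks

Fix an integer $Q\ge2$ and $0<\beta<r/(r+1)$. We choose the following constants in the given order. They depend only on $r$ and $Q$.
$$\tau=4\lceil r\rceil+10,\qquad H=\lceil\max\{g_0+\tau+1,\,Q^r\}\rceil,\qquad C=(2H+2)^{1/r},$$
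$$M=\lceil4\tau C/c\rceil,\qquad R=\lceil(H+1)/c\rceil,\qquad L=2^{R+1}MC.$$
Next, choose an integer $\Lambda$ such that $\mu:=\Lambda^{-1/r}\le c/L$. Connected cubic graphs of arbitrarily large girth exist [7]. We fix one, $\Gamma$, that satisfies Lemma 2 for this $\mu$ and has at least $2^{R+1}+L/c$ nodes. Set $T=M|V(\Gamma)|$.

The network has $n$ *hubs* $1,\dots,n$, where $n$ is always assumed to be sufficiently large. We set $k=\lfloor n^\beta\rfloor$.

A *block* is an arbitrarily oriented copy of $\Gamma$ with unit resistances, together with $M$ *ports* at each of its nodes. We call the nodes and arcs of the copy *inner*. A port is an arc of resistance $\Lambda$ from a hub to an inner node, and the $T$ ports of a block start at distinct hubs. A drop of $1$ on a port induces the flow $\mu$, and a drop of $2H+2$ induces $C\mu$.

There is one block for each unordered pair of hubs. Its first two ports start at the hubs of this pair.

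**Lemma 3.** *The remaining ports can be attached such that*

*(a) any two hubs lie in at most $\ln n$ common blocks, and*

*(b) any $i\le2k+1$ blocks together contain at least $(T-\tau/2)\,i$ hubs.*

*In particular, two blocks share at most $\tau$ hubs.*

*Proof.* Independently for each block, attach the remaining ports one by one to uniformly random hubs that this block does not yet use.

Fix two hubs. Apart from their own block, $O(n)$ blocks contain both with probability $O(1/n)$, and all others do so with probability $O(1/n^2)$. The number of common blocks is therefore a sum of independent indicators with mean $O(1)$. It exceeds $\ln n$ with probability at most $(O(1)/\ln n)^{\ln n}=o(n^{-2})$. Thus, (a) fails with probability $o(1)$.

If $i$ blocks violate (b), then at least $(\tau/2-2)i$ of their random ports repeat a hub that occurred earlier in these blocks. Each repetition has conditional probability at most $Ti/(n-T)=O(n^{-1/(r+1)})$. Hence, (b) fails with probability at most
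$$\sum_{i\ge1}\Big(n^2\,2^T\,O\big(n^{-(\tau/2-2)/(r+1)}\big)\Big)^i=o(1),$$
because $\tau/2-2>2(r+1)$. □

We add an entry $s$ and an exit $t$ with load $Q$, and two *terminal arcs* $(s,1)$ and $(t,2)$ of unit resistance. All flow bounds are $\pm2Q$, and all potential intervals are $[1,2H+3]$. In the proofs, we shift this interval to $[-H-1,H+1]$.

### 4.2. Partial Solutions

The adversary maintains an exact solution on a small part of the network.

A *state of level $j\in\{0,\dots,k\}$* consists of a set $F$ of *frozen* blocks and a function $h$. All other blocks are *live*. The set $W$ of *fixed* hubs consists of hubs $1$ and $2$ and all hubs of frozen blocks. The function $h$ assigns potentials to $W$ and to the inner nodes of frozen blocks. We require the following.

- **(S1)** $h(1)=H$, $h(2)=-H$, and $|h|\le H+j/k$.
- **(S2)** In each frozen block, the induced flows are balanced at all inner nodes, and all inner drops lie in $[-1,1]$.
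- **(S3)** Each live block has fewer than $\tau$ fixed hubs.
- **(S4)** $|F|\le2j$ and $|W|\le2+\tau j+(T-\tau)|F|$.

The choice $F=\emptyset$ gives a state of level $0$.

A state assigns an interval $D_a$ of drops to every arc. The arcs $(s,1)$ and $(t,2)$ receive $\{1\}$ and $\{-1\}$. An arc of a frozen block receives the single drop given by $h$. For a live block with $i$ fixed hubs, put $H_i=H-1-i$ and $\eta=1/(2k)$, and define $D_a$ as follows.

| Arc $a$ | Interval $D_a$ |
|---|---|
| inner arc | $[-1,1]$ |
| port of a hub outside $W$ | $[-H-H_i,\ H+H_i]$ |
| port of $w\in W$, if $i\ge2$ | $[h(w)-H_i,\ h(w)+H_i]$ |
| port of $w\in W$, if $i=1$ | $\operatorname{conv}\big([h(w)-H_1,\ h(w)+H_1]\cup[-\eta,\eta]\big)$ |

By (S3), we have $H_i\ge g_0+1>2$. We now show that any value in any of these intervals can be made exact without enlarging another interval.

**Lemma 4.** *Consider a state of level $j<k$, an arc $a$ of a live block, and $\sigma\in D_a$. There is a state of level $j+1$ whose intervals satisfy $D'_a=\{\sigma\}$ and $D'_e\subseteq D_e$ for all arcs $e$.*

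*Proof.* **Step 1: Freezing the block of $a$.** Let this block have $i$ fixed hubs.

Suppose first that $i=1$ and that $a$ is the port of the fixed hub $w$. Give all inner nodes the potential $h(w)-\sigma$. Give the other $M-1$ ports at the head of $a$ the drop $-\sigma/(M-1)^r$, and give all remaining ports the drop $0$. All inner nodes are then balanced. The new drops lie in $[-1,1]$ because $|\sigma|\le2H+2\le(M-1)^r$.

The new potentials are $h(w)-\sigma$ and $h(w)-\sigma-\sigma/(M-1)^r$. For $\sigma=\pm\eta$, their absolute values are at most $H+j/k+2\eta$. For $\sigma=h(w)\pm H_1$, they are at most $H_1+1\le H$. Both expressions are affine in $\sigma$, so the bound $H+(j+1)/k$ holds on all of $D_a$.

In all other cases, we choose inner potentials $g$ with $|g|\le H_i$ as follows.

- If $a$ is an inner arc, take $g$ from Lemma 2.
- If $a$ is the port of a fixed hub $w$, take $g\equiv h(w)-\sigma$.
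- If $a$ is the port of a hub $z\notin W$, choose $h(z)\in[-H,H]$ and a constant $g\in[-H_i,H_i]$ with $h(z)-g=\sigma$.

At most $\tau$ ports now have prescribed drops. These lie in the respective intervals and induce flows of absolute value at most $C\mu$. At each inner node, we distribute the imbalance equally over the at least $M-\tau$ remaining ports. Each of them receives a flow of absolute value at most $(1+\tau C)\mu/(M-\tau)\le\mu$, and hence a drop in $[-1,1]$. The hubs of the block are distinct, so this defines their potentials consistently. These potentials have absolute value at most $H_i+1\le H$.

In every case, the block satisfies (S1) and (S2) for level $j+1$, its drops lie in the old intervals, and the drop on $a$ is $\sigma$. We add it to $F$.

**Step 2: Restoring (S3).** As long as some live block has at least $\tau$ fixed hubs, we add it to $F$ and give its other hubs the potential $0$. Step 1 added at most $T$ hubs to $W$, and each further block adds at most $T-\tau$. Hence,
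$$|W|\le2+\tau(j+1)+(T-\tau)|F|$$
holds throughout. If $|F|$ reached $2j+3\le2k+1$, Lemma 3(b) would give $(\tau/2)(2j+3)\le2+\tau(j+1)$, which contradicts $\tau>4$. The process therefore stops with (S3) and (S4).

It remains to define $h$ inside the blocks frozen in this step. For each of them, choose the inner potentials to minimize $\sum_e\Lambda_e^{-1/r}|\text{drop on }e|^{1+1/r}$ for the given hub potentials. The optimality conditions say that all inner nodes are balanced.

At most $2\tau$ hubs of such a block have nonzero potential: fewer than $\tau$ were fixed in the old state, and at most $\tau$ belong to the block of $a$. Suppose that the largest inner potential exceeds $1/2$. At a node attaining it, no inner arc brings inflow. At least $M-2\tau$ ports each remove more than $2^{-1/r}\mu$, and at most $2\tau$ ports each supply at most $(H+1)^{1/r}\mu$. This is impossible because $M-2\tau\ge2\tau C$. By symmetry, all inner potentials lie in $[-1/2,1/2]$. Thus, (S1) and (S2) hold. Since all hub potentials lie in $[-H-1,H+1]$ and every $H_i$ exceeds $2$, all drops lie in the old intervals.

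**Step 3: Blocks that remain live.** If such a block gains no fixed hub, its intervals do not change. Otherwise, its number of fixed hubs rises from some $i$ to $i'>i$, and $H_{i'}\le H_i-1$. The interval of a newly fixed port is contained in $[-H-1-H_{i'},H+1+H_{i'}]\subseteq[-H-H_i,H+H_i]$. The intervals of all other ports shrink, and those of inner arcs stay the same. □

### 4.3. Feasibility of the Relaxations

Next, we extend every state to a relaxed solution that transports only one of the $Q$ units of load but uses the entire potential range.

**Lemma 5.** *For every state, there are a unit $s$-$t$ flow $q\in[-1,1]^A$ and potentials $\pi\in[-H-1,H+1]^V$ with $\pi_s=H+1$, $\pi_t=-H-1$, and*
$$\big(q_a,(\pi_u-\pi_v)/\Lambda_a\big)\in\operatorname{conv}\Phi_a(D_a),\qquad a=(u,v)\in A. \tag{3}$$

*Proof.* Set $\pi=h$ wherever $h$ is defined, and give all other hubs the potential $0$. Terminal arcs and frozen blocks carry their induced flows.

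Condition (3) holds whenever an arc has a drop in $D_a$ and carries the induced flow. By Lemma 1, it also holds for the following arcs of live blocks:

- an inner arc whose flow and drop lie in $[-c,c]$;
- a port of a hub outside $W$ with drop $0$ and flow in $[-c\mu,c\mu]$;
- the port of the only fixed hub of a block, with drop $0$ and flow in $[-c\mu\eta^{1/r},c\mu\eta^{1/r}]$.

We first balance the inner nodes of the live blocks and then the hubs.

**Blocks with at least two fixed hubs.** Set all inner potentials and inner flows to $0$. The ports of fixed hubs carry their induced flows. At each inner node, the other ports compensate in equal shares of at most $\tau C\mu/(M-\tau)\le c\mu$.

**Blocks with exactly one fixed hub $w$.** Let the port of $w$ end at $v_0$, and set
$$\pi_v=h(w)\max\{0,\,1-\operatorname{dist}_\Gamma(v,v_0)/R\}$$
for all inner nodes $v$. The inner drops lie in $[-c,c]$. The port of $w$ has drop $0$, and we will choose its flow in $[-c\mu\eta^{1/r},c\mu\eta^{1/r}]$ below. The other ports at nodes of distance less than $R$ from $v_0$ have drops in $[-H-1,H+1]$ and carry their induced flows.

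There are fewer than $2^{R+1}$ such nodes, so the absolute flows on all their ports sum to at most $L\mu$. At least $L/c$ ports remain, all with drop $0$. They compensate the total in equal shares of at most $c\mu$. We route the resulting injections along a spanning tree of $\Gamma$, which puts at most $L\mu\le c$ on each inner arc.

**Blocks without fixed hubs.** We call these blocks *free*. Set their inner potentials to $0$ and, for the moment, their flows to $0$. A free block can carry any amount up to $c\mu$ along a path between the two hubs of its pair, in either direction.

All port flows defined so far have absolute value at most $C\mu$. Let $n_0=|W|\ln n=O(k\ln n)$. By Lemma 3(a), each hub lies in at most $n_0$ blocks that contain a fixed hub different from itself.

**Balancing the fixed hubs.** A hub $w\in W$ is the only fixed hub of at least $n-1-n_0$ blocks. Its remaining arcs, including a possible terminal arc, cause an imbalance of at most $C\mu n_0+1$. Since $\beta<r/(r+1)$, we have $k^{1+1/r}\ln n=o(n)$, and therefore
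$$(n-1-n_0)\,c\mu\,\eta^{1/r}\ \ge\ C\mu n_0+1 .$$
Hence, the port flows left open above can be chosen to balance $w$.

**Balancing the other hubs.** Each of the $n'=n-|W|$ other hubs has an imbalance of absolute value at most $C\mu n_0$. These imbalances sum to zero because all other nodes satisfy conservation. Join two such hubs by an edge of capacity $c\mu$ if the block of their pair is free. Each hub misses at most $n_0$ edges. Thus, a set $Z$ of at most $n'/2$ hubs has a cut of capacity at least
$$|Z|\,(n'/2-n_0)\,c\mu\ \ge\ |Z|\,C\mu n_0 .$$
By Gale's theorem [8], imbalances with sum zero can be routed if no set has an absolute total imbalance exceeding the capacity of its cut. We can therefore route them through the free blocks.

Finally, all flows lie in $[-1,1]$ by (S2), $c\le1$, and $C\mu\le1$. □

### 4.4. The Size of the Trees

**Theorem 6.** *Let $r>0$ with $r\ne1$, let $0<\gamma<r/(2r+2)$, and let $Q\ge2$ and $K\ge0$ be integers. For infinitely many $m$, there is a network with $m$ arcs of unit resistance, one entry and one exit with load $Q$, flow bounds $\pm2Q$, and a common potential interval independent of $m$, such that the following holds. If $X$ consists of all attacks on at most $K$ arcs that leave the network weakly connected, then*

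*(a) $\lambda^{\mathrm{opt}}=0$, so no attack causes any load shed, and*

*(b) for every $\bar\lambda\le1-1/Q$, every standard tree for (R1) or (R2) that certifies $\lambda<\bar\lambda$ has at least $2^{m^\gamma}$ leaves.*

*Proof.* Choose $\beta$ with $2\gamma<\beta<r/(r+1)$ and take the network of Section 4.1. Replace each port by a directed path of $\Lambda$ arcs of unit resistance. Then $m=\Theta(n^2)$, so $k\ge m^\gamma$ for large $n$.

For a state $S$, write $\Phi_a(S)=\Phi_a(D_a)$, where every arc of a path inherits the set of its port. Lemmas 4 and 5 carry over to these sets: we use the same pair $(q_a,p_a)$ along each path and interpolate the potentials linearly.

(a) For each hub $z\ge3$, the blocks of the pairs $\{1,z\}$ and $\{2,z\}$ contain a path of bounded length between hubs $1$ and $2$. These paths are arc-disjoint, so at least $n-2-K$ of them survive an attack $x$. Splitting the load equally among them and using the minimality of $q(x)$ gives
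$$Q\,(\pi_s(x)-\pi_t(x))=\sum_a|q_a(x)|^{r+1}\le2Q^{r+1}+O(n^{-r}).$$
Since $H\ge Q^r$, we obtain $\pi_s(x)-\pi_t(x)<2H+2$. All potentials lie between $\pi_t(x)$ and $\pi_s(x)$, and all absolute flows are at most $Q$. Thus, $\lambda(x)=0$.

(b) We first consider (R1). Fix $x=0$ and $\lambda=1-1/Q$, which is at most $\lambda^+$ for large $m$ by (2). Fix $y$ so that it selects Condition (i), the upper potential bound at $s$, the lower potential bound at $t$, the upper flow bound on $(s,1)$, and the lower flow bound on $(t,2)$.

Let $\mathcal P(S)$ be the set of points with these values that satisfy all linear constraints and $(q_a,p_a)\in\operatorname{conv}\Phi_a(S)$ for all $a$. In the point of Lemma 5, the selected potential bounds are tight. The selected flow bounds have minimum slack because the terminal arcs carry $1$ and $-1$. Hence, $\mathcal P(S)\neq\emptyset$.

We say that a box $B$ *covers* $S$ if $\mathcal P(S)\subseteq B$ and, for every arc $a$, the projection of $B$ to $(q_a,p_a)$ contains $\Phi_a(S)$. In this case, $\mathcal P(S)\subseteq\mathcal R(B)$, so $B$ is not a leaf.

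We claim that a box covering a state $S$ of level $j$ has at least $2^{k-j}$ leaves below it. This is clear for $j=k$. For $j<k$, we use induction on the size of the subtree and distinguish three cases.

*The box is tightened.* Its child contains $\mathcal P(S)$. Moreover, every point of $\Phi_a(S)$ is the projection of a point of $\mathcal P(S)$. This is immediate if $\Phi_a(S)$ is a singleton. Otherwise, Lemma 4 gives a state $S'$ for which $\Phi_a(S')$ consists of the given point, and $\emptyset\ne\mathcal P(S')\subseteq\mathcal P(S)$. Thus, the child covers $S$.

*The box is split on a binary variable or on $\lambda$.* This variable is constant on $\mathcal P(S)$, so one child covers $S$.

*The box is split on $q_a$ or $p_a$.* If $\Phi_a(S)$ lies on one side of the split, the corresponding child covers $S$. Otherwise, $a$ belongs to a live block and each side contains a point of $\Phi_a(S)$. Applying Lemma 4 to these two points shows that each child covers a state of level $j+1$. Together, they have at least $2\cdot2^{k-j-1}$ leaves below them.

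This proves the claim. The root covers the state of level $0$, so the tree has at least $2^k$ leaves.

For (R2), fix $\lambda^*=Q$ and $\nu=Q^r$. Multiply all flows by $Q$, and multiply all $p_a$ and all unshifted potentials by $Q^r$. This linear map preserves the graph of $\varphi$. It sends the point of Lemma 5 to a point satisfying the linear constraints of (R2), including $|q_a|\le Q$. The same induction applies, with $\nu$ as one more constant variable. □

The proof only uses points with integral $(x,y)$ that satisfy Condition (i). Hence, the bound persists if the relaxations enforce integrality or if Condition (iii) is dropped as in [16, Remark 10]. Nonlinearity is necessary: for $r=1$, the reduced models become linear once the binary variables are fixed.

## 5. A Branching Method Based on Potentials

We now consider an arbitrary instance satisfying Assumption 1. Let $\kappa\ge2$ be an upper bound on
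$$Q,\quad \Lambda_a,\quad 1/\Lambda_a,\quad \pi_u^+,\quad 1/\Pi,\quad 1/|q_a^\pm|\qquad(a\in A,\ u\in V).$$
Fix a node $o$. For a given attack $x$, let $f_v(\pi)$ be the net outflow at $v$ that $\pi$ induces in $G(x)$. This function is nondecreasing in $\pi_v$ and nonincreasing in all other potentials.

We write $[\pi^{\mathrm L},\pi^{\mathrm U}]$ for the potential bounds of the current box and $e_v$ for a unit vector. Algorithm 1 removes thin slices of this box that violate conservation. It stops processing a box if the box becomes empty.

**Algorithm 1: Branching on potentials with step size $\delta\in(0,1)$**

1. Tighten the root three times, each time to the smallest possible box.
2. Branch until $(x,y)$ is fixed and both $\lambda$ and $\pi_o$ lie in intervals of length at most $\delta$. Discard boxes that allow no element of $Y$. Apply Steps 3–6 to each remaining box.
3. Let $\theta$ be the largest value of $1-\lambda$ in the box. Set $b^0=\theta b$ for (R1) and $b^0=b$ otherwise.
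4. While some $v\ne o$ has $f_v(\pi^{\mathrm U}-\delta e_v)>b_v^0+\kappa\delta$, branch on $\pi_v$ at $\pi_v^{\mathrm U}-\delta$ and continue with the lower child.
5. While some $v\ne o$ has $f_v(\pi^{\mathrm L}+\delta e_v)<b_v^0-\kappa\delta$, branch on $\pi_v$ at $\pi_v^{\mathrm L}+\delta$ and continue with the upper child.
6. Tighten the remaining box and every child left behind once, to the smallest possible box.

The analysis rests on a quantitative comparison principle. Let $\omega(\zeta)=\max\{\varphi(z+\zeta)-\varphi(z):|z|\le Q\}$.

**Lemma 7.** *Let $\pi^0$ induce flows of absolute value at most $Q$ in $G(x)$, and let $\zeta\ge0$. If $f_v(\pi)\le f_v(\pi^0)+\zeta$ for all $v\ne o$, then*
$$\pi_v-\pi_v^0\le\pi_o-\pi_o^0+|V|\,\kappa\,\omega(|V|\zeta),\qquad v\in V.$$

*Proof.* Set $w=\pi-\pi^0$. Let $\alpha<\alpha'$ be consecutive values of $w$ with $\alpha\ge w_o$, and let $Z=\{v:w_v\ge\alpha'\}$. When we pass from $\pi^0$ to $\pi$, the outward drop on each arc of the cut of $Z$ grows by at least $\alpha'-\alpha$. Hence, each outward flow grows. Since $o\notin Z$, these increases sum to at most $|V|\zeta$. The cut is nonempty by Assumption 1, so $\alpha'-\alpha\le\kappa\,\omega(|V|\zeta)$. There are fewer than $|V|$ such pairs of values. □

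**Theorem 8.** *Fix $r>0$, let Assumption 1 hold, and let $\varepsilon\in(0,1)$. For each of (R0), (R1), and (R2), Algorithm 1 with a suitable step size yields a tree with $|X|\,(m\kappa/\varepsilon)^{O(1)}$ nodes that certifies $\lambda<\lambda^{\mathrm{opt}}+\varepsilon$. It branches only on binary variables, $\lambda$, and potentials. In particular, it is a standard tree for (R0).*

*Proof.* By (2), we have $1-\lambda^+\ge(m\kappa)^{-O(1)}$. Step 1 therefore bounds all potentials by $(m\kappa)^{O(1)}$. In (R0), it first bounds $\hat\pi$ and $\nu$ and then $\pi=\hat\pi/\nu$.

Call a quantity *small* if its absolute value is at most $(m\kappa)^{c_1}\delta^{c_2}$ for constants $c_1,c_2>0$ that depend only on $r$. On polynomially bounded intervals, $\varphi$ and $\varphi^{-1}$ are Hölder continuous with polynomially bounded constants. They thus map small differences to small differences.

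Step 2 produces $|X|(m\kappa)^{O(1)}\delta^{-2}$ boxes. For each of them, Steps 4 and 5 perform at most $(m\kappa)^{O(1)}/\delta$ branchings. It remains to show that all boxes have empty relaxations after Step 6 for some $\delta=(\varepsilon/(m\kappa))^{O(1)}$.

Consider an upper child left behind in Step 4. It satisfies $\pi_v\ge\pi_v^{\mathrm U}-\delta$ and $\pi_u\le\pi_u^{\mathrm U}$ for all $u$. Tightening transfers these bounds to the variables $p_a$ of the non-interdicted arcs at $v$. The convex hulls over the new box then force a net outflow of at least $f_v(\pi^{\mathrm U}-\delta e_v)>b_v^0+\kappa\delta$. Conservation allows at most $b^0_v+\kappa\delta$, so the relaxation is empty. Step 5 is symmetric.

Now consider the remaining box. Let $\pi^0$ solve $f(\pi^0)=b^0$, with $\pi_o^0$ in the interval of $\pi_o$. Since both loops have stopped,
$$f_v(\pi^{\mathrm U})\le b_v^0+\zeta,\qquad f_v(\pi^{\mathrm L})\ge b_v^0-\zeta\qquad(v\ne o)$$
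holds for a small $\zeta$. Apply Lemma 7 to $(\pi^{\mathrm U},\pi^0)$ and to $(-\pi^{\mathrm L},-\pi^0)$. It shows that $\pi_v-\pi_v^0$ is small for every node $v$ and every point of the box.

After Step 6, the flows of every point in the relaxation therefore differ from those induced by $\pi^0$ in $G(x)$ by small amounts. Likewise, $\nu$, $\hat\pi$, and $\hat q$, where present, differ by small amounts from their exact values for $\theta$ and $\pi^0$.

Suppose that such a point exists. As $y$ is fixed and $\lambda\ge\varepsilon$, it satisfies Condition (i) or (ii). In each of the three models, this implies that one of the quantities
$$\pi_u^+-\pi_v^--\theta^r(\pi_u(x)-\pi_v(x)),\qquad q_a^+-\theta q_a(x),\qquad \theta q_a(x)-q_a^- \tag{4}$$
is small. On the other hand, $\theta\le1-\lambda^{\mathrm{opt}}-\varepsilon\le(1-\varepsilon)(1-\lambda(x))$. By (1), the first quantity in (4) is at least $(1-(1-\varepsilon)^r)\Pi\ge\min\{1,r\}\,\varepsilon/\kappa$, and the other two are at least $\varepsilon/\kappa$. This is a contradiction if $\delta=(\varepsilon/(m\kappa))^{c_3}$ for a sufficiently large constant $c_3=c_3(r)$. □

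In the networks of Theorem 6, $\kappa$ is constant and $|X|\le(m+1)^K$. Taking $Q=100$ gives the announced separation.

**Corollary 1.** *Fix $r>0$ with $r\ne1$, a budget $K$, and $0<\gamma<r/(2r+2)$. There are arbitrarily large instances with $m$ arcs on which (R0) has a standard tree of size $m^{O(1)}$ certifying a load shed below 1 %, whereas every standard tree for (R1) or (R2) certifying a load shed below 99 % has at least $2^{m^\gamma}$ leaves.*

## 6. Conclusion

With termwise convex hulls and the usual branching variables, no branching rule and no amount of bound tightening makes the reduced models of [16] polynomial in the worst case. This already applies to the first iteration of the exact method and to every fixed budget. Branching on the potentials gives polynomial trees for fixed budgets if the data and the accuracy are polynomially bounded, and it can be added without changing the reduced models.

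The lower bound is asymptotic. Its constants are large and its hubs have degree of order $\sqrt m$, so it does not explain the running times observed on small gas networks. We do not know whether it extends to planar or bounded-degree networks, or whether the exponent $r/(2r+2)$ is optimal. It also does not cover inequalities that couple several arcs. For a fixed attack and load, the strong-duality inequality of [17] describes the flow exactly and thus removes our relaxed points. Whether the acyclicity constraints of [11] suffice for polynomial trees remains open.
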